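\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Limits of Duality-Gap Restarts for Certifying Optimal $k$-sparse GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the duality-gap restart scheme that Liu, Lodi, and Shafiee proposed for perspective relaxations of sparse generalized linear models (GLMs).
The scheme was stated to make accelerated proximal methods converge at an accelerated linear rate.
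We show that this guarantee is false, and we prove tight bounds for FISTA with a smooth loss under quadratic growth.
At condition number $9$, the worst-case number of iterations to reach gap $\epsilon$, over all dimensions, is $\Theta(\epsilon^{-1/7})$.
The lower bound uses least-squares instances with $O(\epsilon^{-1/7})$ features, which unaccelerated proximal gradient descent solves in $O(\log(1/\epsilon))$ iterations.
If the solution is unique, the worst case at condition number $\kappa\ge2$ is $\Theta(\kappa\log(1/\epsilon))$ as $\epsilon\to0$, and three features suffice for the lower bound.
For the auto-conditioned fast gradient method with its basic step-size policy, we construct one three-feature instance, with a tailored strongly convex loss, on which the scheme does not converge linearly at all.
The cause is a kink in the dual objective, which is present at every node whose relaxation is inexact.
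\end{abstract}

\section{Introduction}

Branch-and-bound (BnB) certifies that a sparse GLM is optimal by bounding its objective from below at each node of a search tree.
Liu, Lodi, and Shafiee~\cite{LLS} compute these bounds by running a proximal method on the perspective relaxation.
They map each iterate to a dual point through the gradient of the loss, and they restart whenever the duality gap has fallen by a factor $\eta>1$.
The rule needs no growth constant and performs well in their experiments.
According to their analysis, it makes any method with a standard sublinear guarantee linearly convergent.
For FISTA~\cite{BT} and the auto-conditioned fast gradient method (AC-FGM)~\cite{LiLan}, the stated complexity grows with the square root of the condition number.

That analysis requires the gap to stay within a constant factor of the primal error $e$.
In fact, the gap can be of order $\sqrt e$ at some points and of order $e$ at others.
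A restart at a point of the second kind sets a target that later iterates may meet only after the primal error has been squared.
Until then the method runs without restarts.
This leads to the following question.

\begin{tcolorbox}[colback=blue!5!white,colframe=gray!75!black,title=Central Research Question]
\emph{How many iterations can an accelerated method with duality-gap restarts need to certify the value of a perspective relaxation?}
\end{tcolorbox}

It can need exponentially more iterations than a method with no acceleration.
Our contributions are as follows.
The complexity bounds assume a smooth loss and quadratic growth, with condition number $\kappa$.
\begin{enumerate}[label=$\diamond$]
\item \emph{Dual Geometry:} At every node whose relaxation has no integral optimal solution, the dual objective falls at least linearly along some direction from its maximizer (Proposition~\ref{prop:kink}).
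\item \emph{Tight Dependence on the Accuracy:} For fixed $\eta$, gap-restarted FISTA needs $O(\kappa^{6/7}\epsilon^{-1/7})$ iterations (Theorem~\ref{thm:upper}). The exponent $1/7$ is attained from the origin by least-squares root relaxations with $\kappa=9$ and $O(\epsilon^{-1/7})$ features (Theorem~\ref{thm:seventh}).
\item \emph{Tight Dependence on the Condition Number:} With a unique solution, $O(\kappa\log(1/\epsilon))$ iterations suffice. On a fixed three-feature instance, at least $2(\kappa-1)\log(1/\epsilon)$ are needed for all small $\epsilon$, while proximal gradient descent (PGD) needs at most $\kappa\log(1/\epsilon)$ (Theorem~\ref{thm:kappa}).
\item \emph{Sublinear Convergence on a Fixed Instance:} With its basic step-size policy and a small generic first step, gap-restarted AC-FGM needs $\Omega(\epsilon^{-1/16})$ iterations on one three-feature instance with a tailored loss and starting point (Theorem~\ref{thm:ac}).
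\end{enumerate}

\noindent\textbf{\emph{Relation to Liu, Lodi, and Shafiee~\cite{LLS}.}}
Our results contradict the dual inequality in their Theorem~3.5, the gap contraction in their Proposition~3.11 and Theorem~3.12, and the iteration bound in their Section~3.4.
The error enters through their Lemma~3.7, which asserts a quadratic upper bound on a conjugate $h^*$ built from a single subgradient.
If $h$ is the indicator of $[-1,1]$, then $h^*=|\cdot|$ has no such bound at $0$.
The validity of their dual bounds, their proximal routines, and their experiments are unaffected.

\subsection{Related Works}

\paragraph{Restart Schemes.}
Heuristic restart tests were studied in~\cite{OC}.
Schemes based on function values or gradient mappings have accelerated guarantees under growth conditions~\cite{RA,FQ,AKL}.
For linear programming, a normalized duality gap is a sound trigger~\cite{AHLL}.
The closest negative result is due to Bao, Chen, Li, and Sun~\cite{BCLS}, who construct a strongly convex function on which gradient restart never fires.
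Their discrete iterates still converge linearly.
We treat a different rule and obtain lower bounds that are polynomial in $1/\epsilon$ in discrete time.

\paragraph{FISTA under Growth Conditions.}
Without restarts, FISTA can be locally slower than PGD~\cite{TBZ,LFP}.
Theorem~\ref{thm:kappa} shows that this slow rate can survive infinitely many gap restarts.
Linear convergence under strong convexity is known for several momentum rules~\cite{LSY,LW}, and Theorem~\ref{thm:upper}(ii) is a variant of these results.
Polynomial upper bounds under quadratic growth without uniqueness appear in~\cite{ADLR}.
Moursi et al.~\cite{MNPV} follow FISTA between a line and an orthant. The blocks in our proof of Theorem~\ref{thm:seventh} have this form.

\paragraph{Duality Gaps as Certificates.}
Square-root bounds on a gap in terms of the primal error are known for Frank--Wolfe methods~\cite{LJ}, and related certificates for composite problems are developed in~\cite{DFTJ}.
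Lemma~\ref{lem:gap} is of this type.

\section{Preliminaries and Problem Formulation}

This section fixes the relaxation, its duality gap, and the algorithms.
We write $\|\cdot\|$ for the Euclidean norm, and $x_+$ and $x_-$ for the entrywise positive and negative parts of $x$.

\subsection{Perspective Relaxations and Fenchel Duality}

A BnB node fixes $z_j=0$ for $j\in\mathcal J_0$ and $z_j=1$ for $j\in\mathcal J_1$, where $|\mathcal J_1|\le k$.
Let $\mathcal D$ be the set of pairs $(\beta,z)\in\R^p\times[0,1]^p$ that respect these choices and satisfy $\one^\top z\le k$ and $|\beta_j|\le Mz_j$.
Given $X\in\R^{n\times p}$, $\lambda_2>0$, and a convex differentiable loss $F:\R^n\to\R$, the relaxation minimizes
\[
\Phi(\beta):=f(\beta)+G(\beta),\qquad f(\beta):=F(X\beta),\qquad
G(\beta):=\lambda_2\inf_{z:(\beta,z)\in\mathcal D}\sum_j\beta_j^2/z_j ,
\]
with $0/0:=0$.
The function $G$ is closed and convex, and its domain is compact~\cite[Lemma~4.1]{LLS}.
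Let $D$ be the diameter of this domain, $\mathcal B^\star$ the solution set, and $e(\beta):=\Phi(\beta)-\Phi^\star$ the primal error.
\emph{Least squares} means $F(u)=\frac12\|u-y\|^2$.

The dual objective is $\Psi(\zeta):=-F^*(-\zeta)-G^*(X^\top\zeta)$.
A point $\beta$ induces the dual point $\zeta(\beta):=-\nabla F(X\beta)$ and the correlation vector $a(\beta):=X^\top\zeta(\beta)=-\nabla f(\beta)$.
Writing $a=a(\beta)$, its duality gap is
\begin{equation}\label{eq:gap}
\Gamma(\beta):=\Phi(\beta)-\Psi(\zeta(\beta))=G(\beta)+G^*(a)-a^\top\beta .
\end{equation}
For $\beta^\star\in\mathcal B^\star$ the gap vanishes, so $\zeta^\star:=\zeta(\beta^\star)$ is dual optimal.

Two of our instances use the root node with $k=1$ and $\lambda_2=\frac12$.
There $G(\beta)=\frac12\|\beta\|_1^2$ on $\{\|\beta\|_1\le M\}$, and $G^*(a)=H_M(\|a\|_\infty)$ for the Huber function $H_M$.
Thus, for feasible $\beta\ge0$,
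\begin{equation}\label{eq:gap1}
\Gamma(\beta)=\sum_j\beta_j(\|a\|_\infty-a_j)+
\begin{cases}
\frac12(\|\beta\|_1-\|a\|_\infty)^2&\text{if }\|a\|_\infty\le M,\\
0&\text{if }\|\beta\|_1=M\le\|a\|_\infty .
\end{cases}
\end{equation}

\begin{assumption}\label{ass}
The gradient of $f$ is $L$-Lipschitz on $\R^p$. For some $\alpha\in(0,L]$, we have $e(\beta)\ge\frac\alpha2\dist^2(\beta,\mathcal B^\star)$ on $\dom G$.
\end{assumption}

We call $\kappa:=L/\alpha$ the condition number. In~\cite{LLS}, this letter denotes a dual decay constant instead.

\subsection{Accelerated Methods and Gap-Based Restarts}

Let $\theta_0=0$ and $\theta_{t+1}=\frac12(1+\sqrt{1+4\theta_t^2})$.
Put $m_0=0$ and $m_t=(\theta_t-1)/\theta_{t+1}$ for $t\ge1$.
From $\beta^{-1}=\beta^0\in\dom G$, FISTA computes
\begin{equation}\label{eq:fista}
\gamma^t=\beta^t+m_t(\beta^t-\beta^{t-1}),\qquad
\beta^{t+1}=\prox_{G/L}\big(\gamma^t+a(\gamma^t)/L\big).
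\end{equation}
PGD is the case $m_t\equiv0$.
For $t\ge1$ we have $\theta_t^2-\theta_t=\theta_{t-1}^2$, $\theta_{t+1}\le\theta_t+1$, and $(t+1)/2\le\theta_t\le t$.
With $W_t:=\theta_{t-1}^2\theta_t$, these facts give, for $t\ge2$,
\begin{equation}\label{eq:W}
m_t=\frac{W_t}{W_{t+1}}\ge1-\frac4{t+2},\qquad \frac{t^3}8\le W_t\le t^3,\qquad
\frac1{W_t}=\frac1{\theta_{t-1}^2}-\frac1{\theta_t^2}.
\end{equation}

AC-FGM starts from $\gamma^0=\beta^0$ and computes
\begin{equation}\label{eq:ac}
\xi^t=\prox_{s_tG}\big(\gamma^{t-1}+s_ta(\beta^{t-1})\big),\quad
\gamma^t=(1-\rho_t)\gamma^{t-1}+\rho_t\xi^t,\quad
\beta^t=\frac{\xi^t+\tau_t\beta^{t-1}}{1+\tau_t}.
\end{equation}
Its \emph{basic policy}~\cite[Corollary~1]{LiLan} sets $\rho_1=\tau_1=0$, and $\rho_t=\rho\in(0,1-\sqrt6/3]$ and $\tau_t=t/2$ for $t\ge2$.
Given $s_1$, the steps are
\[
s_2=\min\{(1-\rho)s_1,\tfrac1{4L_1}\},\quad s_3=\min\{s_2,\tfrac1{4L_2}\},\quad
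s_t=\min\{\tfrac t{t-1}s_{t-1},\tfrac{t-1}{8L_{t-1}}\}\ \ (t\ge4),
\]
where the local smoothness estimates satisfy $L_t\le L$.

The \emph{gap-restarted} version of a method~\cite[Section~3.4]{LLS} runs in epochs.
An epoch ends at the first $t$ with $\Gamma(\beta^t)\le\Gamma(\beta^0)/\eta$.
The method is then started afresh from $\beta^t$ with the same parameters.
We write $N(\epsilon)$ for the total number of iterations until some iterate has gap at most $\epsilon$.

\section{Guarantees for Gap-Based Restarts}

We first compare the gap with the primal error, and then derive upper bounds for FISTA.

\subsection{Geometry of the Duality Gap}

\begin{proposition}\label{prop:kink}
Suppose that the relaxation has no optimal pair $(\beta,z)$ with binary $z$.
Then there is $d\ne0$ such that $\Psi(\zeta^\star+\tau d)\le\Phi^\star-\tau\|d\|^2$ for all $\tau\ge0$.
\end{proposition}

Quadratic decay of $\Psi$ near $\zeta^\star$ is therefore possible only at nodes whose relaxation is already exact.
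The following weaker comparison holds at every node.

\begin{lemma}\label{lem:gap}
If $\nabla f$ is $L$-Lipschitz, then all $\beta\in\dom G$ and $\beta^\star\in\mathcal B^\star$ satisfy
\[
\|a(\beta)-a(\beta^\star)\|^2\le2Le(\beta),\qquad e(\beta)\le\Gamma(\beta)\le e(\beta)+D\sqrt{2Le(\beta)} .
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:geo}.
Let $R$ be the larger of $LD^2$ and the initial gap. For $\epsilon\le R$, the lemma gives
\begin{equation}\label{eq:suff}
e(\beta)\le\epsilon^2/(8R)\quad\Longrightarrow\quad\Gamma(\beta)\le\epsilon .
\end{equation}

\subsection{Iteration Bounds for FISTA}

Since epochs can be long, we need an estimate that is sharp late in an epoch.

\begin{lemma}\label{lem:sum}
There is an absolute constant $C$ such that, under Assumption~\ref{ass}, FISTA without restarts satisfies $e(\beta^t)\le e(\beta^0)$ for all $t$ and
\[
\sum_{t\ge1}t^6e(\beta^t)\le C\kappa^6e(\beta^0).
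\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\eta>1$ and $0<\epsilon\le R$. Gap-restarted FISTA satisfies the following bounds.
\begin{enumerate}[label=(\roman*)]
\item $N(\epsilon)\le C_\eta\,\kappa^{6/7}(R/\epsilon)^{1/7}$, where $C_\eta$ depends only on $\eta$.
\item If $\mathcal B^\star$ is a single point, then $N(\epsilon)\le\lceil44\kappa\rceil\,\lceil\log_2(8R^2/\epsilon^2)\rceil$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} proves the lemma and the theorem.

\section{Lower Bounds for Sparse GLMs}

We now show that the exponent $1/7$ in part~(i) and the factor $\kappa$ in part~(ii) cannot be improved. We then turn to AC-FGM.

\subsection{Polynomial Complexity at a Constant Condition Number}

\begin{theorem}\label{thm:seventh}
There is an absolute constant $c_1>0$ with the following property.
For every sufficiently small $\epsilon$, there is a least-squares root relaxation with $k=1$, $\lambda_2=\frac12$, $M=2$, and $n=p=O(\epsilon^{-1/7})$ that satisfies Assumption~\ref{ass} with $L=1$ and $\alpha=\frac19$.
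From the origin, and for every $\eta\in(1,c_1/\epsilon]$, the first $c_1\epsilon^{-1/7}$ iterates $\beta$ of gap-restarted FISTA all satisfy
\[
\Psi(\zeta(\beta))<\Phi^\star-\epsilon .
\]
In particular, $N(\epsilon)\ge c_1\epsilon^{-1/7}$.
On the same instance $R=16$, and PGD reaches gap $\epsilon$ in $O(\log(1/\epsilon))$ iterations.
\end{theorem}

The proof is in Appendix~\ref{app:seventh}.
The instance has about $T$ blocks of features whose coefficients have size $\delta$.
The first step lands at a point with gap of order $T\delta^2$, which triggers a restart.
Momentum then carries each block along its solution set at a speed of order $\delta/t^3$.
We arrange for block $t$ to hit the end of that set at step $t$, which raises the gap to order $\delta/t^3$.
No restart occurs while this exceeds the starting gap.
Taking $\delta\asymp T^{-4}$ stalls the method for $T$ steps at accuracy $\epsilon\asymp T^{-7}$.

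\subsection{Loss of Acceleration with Three Features}

\begin{theorem}\label{thm:kappa}
For all $\kappa>1$ and $\eta>1$, there is a least-squares relaxation with $n=p=3$ and $k=2$, at the node $z_3=1$, that has a unique solution and satisfies Assumption~\ref{ass} with $L=1$ and $\alpha=1/\kappa$.
From the origin, and for all sufficiently small $\epsilon$, gap-restarted FISTA has
\[
N(\epsilon)\ge2(\kappa-1)\log(1/\epsilon),
\]
whereas PGD reaches gap $\epsilon$ within $\kappa\log(1/\epsilon)$ iterations.
\end{theorem}

Appendix~\ref{app:kappa} gives the proof.
Two error modes nearly cancel in the gap.
We tune them to realign only after a long epoch, which then repeats forever at smaller scales.
Theorems~\ref{thm:seventh} and~\ref{thm:kappa} also cover the backtracking rule of~\cite{BT} with initial estimate $1$, because every trial step is accepted.

\subsection{Failure of Linear Convergence on a Fixed Instance}

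\begin{theorem}\label{thm:ac}
Fix $\eta>1$ and $\rho\in(0,1-\sqrt6/3]$, and consider the root node with $X=I_3$, $k=M=1$, and $\lambda_2=\frac12$.
For all but countably many $s_1\in(0,\frac16]$, there are a loss $F\in C^2(\R^3)$ with $\frac12I\preceq\nabla^2F\preceq\frac32I$, a starting point, and $c_2>0$ such that gap-restarted AC-FGM with the basic policy has
\[
N(\epsilon)\ge c_2\,\epsilon^{-1/16}\qquad\text{for all sufficiently small }\epsilon .
\]
The epoch lengths tend to infinity, and every iterate strictly inside an epoch has a larger gap than the point that started it.
\end{theorem}

See Appendix~\ref{app:ac} for the proof.
This loss is not a standard GLM loss.
It is smooth and strongly convex, so it meets the hypotheses of~\cite[Proposition~4.6]{LLS}.
With these parameters, \cite[Corollary~1]{LiLan} gives $e(\beta^t)=O(\|\beta^0-\beta^\star\|^2/t^2)$, as required by~\cite[Assumption~3.10]{LLS}.
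Nevertheless, no fixed number of iterations is guaranteed to reduce the gap.

\subsection{Recovering the Accelerated Rate}

The gap remains a good stopping test.
Restarting FISTA every $\lceil\sqrt{8\kappa}\rceil$ steps halves $e$ in each epoch, by~\eqref{eq:BT} below.
The scheme of~\cite{AKL} attains the same order of complexity without knowing $\kappa$.
By~\eqref{eq:suff}, both reach gap $\epsilon\le R/2$ in $O(\sqrt\kappa\log(R/\epsilon))$ iterations.
The accelerated rate sought in~\cite{LLS} is therefore available once the trigger is changed.
Table~\ref{tab} compares the methods.

\begin{table}[ht]
\centering
\caption{Worst-case iterations to reach gap $\epsilon$ under Assumption~\ref{ass}, for fixed $\eta$ and as $\epsilon\to0$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Method&Unique solution, $\kappa\ge2$&Any dimension, $\kappa=9$, $R=16$\\
\midrule
PGD&$O(\kappa\log(1/\epsilon))$&$O(\log(1/\epsilon))$\\
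FISTA, periodic restarts&$O(\sqrt\kappa\log(1/\epsilon))$&$O(\log(1/\epsilon))$\\
FISTA, gap restarts&$\Theta(\kappa\log(1/\epsilon))$&$\Theta(\epsilon^{-1/7})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Duality-gap restarts guarantee neither acceleration nor linear convergence for perspective relaxations.
For FISTA we found the exact worst-case exponent of $1/\epsilon$, and the exact order in $\kappa$ when the solution is unique.
Our instances are tuned and the constants in Theorem~\ref{thm:seventh} are not optimized, so we make no claim about typical data.
We do not know whether the factor $\kappa^{6/7}$ is sharp, and we have not optimized the exponent $1/16$.
We also leave open whether gap-restarted FISTA converges linearly on each fixed instance with several solutions.

\begin{thebibliography}{99}\small
\bibitem{AKL} T.~Alamo, P.~Krupa, and D.~Limon. Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition. arXiv:2102.12387, 2021.
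\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 2023.
\bibitem{ADLR} J.-F.~Aujol, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre. Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions. arXiv:2407.17063, 2024.
\bibitem{BCLS} C.~Bao, L.~Chen, J.~Li, and D.~Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546, 2026.
\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
\bibitem{DFTJ} C.~D\"unner, S.~Forte, M.~Tak\'a\v c, and M.~Jaggi. Primal-dual rates and certificates. \emph{ICML}, 2016.
\bibitem{FQ} O.~Fercoq and Z.~Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. \emph{IMA J. Numer. Anal.}, 2019.
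\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. \emph{NeurIPS}, 2015.
\bibitem{LSY} B.~Li, B.~Shi, and Y.~Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM J. Optim.}, 2024.
\bibitem{LW} H.~Li and X.~Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205, 2026.
\bibitem{LiLan} T.~Li and G.~Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082, 2023.
\bibitem{LFP} J.~Liang, J.~Fadili, and G.~Peyr\'e. Activity identification and local linear convergence of forward--backward-type methods. \emph{SIAM J. Optim.}, 2017.
\bibitem{LLS} J.~Liu, A.~Lodi, and S.~Shafiee. GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306, 2026.
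\bibitem{MNPV} W.~M.~Moursi, A.~Naguib, V.~Pavlovic, and S.~A.~Vavasis. Accelerated proximal gradient methods in the affine-quadratic case: Strong convergence and limit identification. arXiv:2511.06560, 2025.
\bibitem{OC} B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.}, 2015.
\bibitem{RA} V.~Roulet and A.~d'Aspremont. Sharpness, restart and acceleration. \emph{NeurIPS}, 2017.
\bibitem{TBZ} S.~Tao, D.~Boley, and S.~Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. \emph{SIAM J. Optim.}, 2016.
\end{thebibliography}

\appendix

\section{Proofs of Proposition~\ref{prop:kink} and Lemma~\ref{lem:gap}}\label{app:geo}

Write $a^\star=a(\beta^\star)\in\partial G(\beta^\star)$ and $D_h(x,x')=h(x)-h(x')-\nabla h(x')^\top(x-x')$.
We use the standard inequality $D_h(x,x')\ge\|\nabla h(x)-\nabla h(x')\|^2/(2L)$, valid for convex $h$ with $L$-Lipschitz gradient.

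\begin{proof}[Proof of Proposition~\ref{prop:kink}]
The value $G^*(a^\star)$ is the maximum of $a^{\star\top}\beta-\lambda_2\sum_j\beta_j^2/z_j$ over $\mathcal D$.
Substitute $\beta_j=z_jr_j$ with $|r_j|\le M$.
For fixed $r$ the objective is linear in $z$, and $z$ ranges over a polytope with binary vertices.
Hence some maximizer $(\hat\beta,\hat z)$ has binary $\hat z$.
Put $d=X(\hat\beta-\beta^\star)$.
Since $\hat\beta\in\partial G^*(a^\star)$ and $X\beta^\star\in\partial F^*(-\zeta^\star)$,
\[
\Psi(\zeta)\le\Phi^\star-d^\top(\zeta-\zeta^\star)\qquad\text{for all }\zeta .
\]
If $d=0$, then $a^{\star\top}\hat\beta=a^{\star\top}\beta^\star$.
The pair $(\hat\beta,\hat z)$ would then have value $f(\beta^\star)+a^{\star\top}\beta^\star-G^*(a^\star)=\Phi^\star$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We have $e(\beta)=D_f(\beta,\beta^\star)+[G(\beta)+G^*(a^\star)-a^{\star\top}\beta]$, and both terms are nonnegative.
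This gives the first inequality.
For $\gamma\in\dom G$,
\[
G(\beta)-G(\gamma)+a^\top(\gamma-\beta)\le[G(\beta)+G^*(a^\star)-a^{\star\top}\beta]+(a-a^\star)^\top(\gamma-\beta).
\]
Maximizing over $\gamma$ gives the upper bound on $\Gamma$. The lower bound is weak duality.
\end{proof}

\section{Proofs of Lemma~\ref{lem:sum} and Theorem~\ref{thm:upper}}\label{app:upper}

Consider~\eqref{eq:fista} with arbitrary $m_t\in[0,1]$.
Put $e_t=e(\beta^t)$, $v^t=\beta^t-\beta^{t-1}$, $K_t=\frac L2\|v^t\|^2$, and $E_t=e_t+K_t$.
The function $h=\frac L2\|\cdot\|^2-f$ is convex with $L$-Lipschitz gradient. Define
\[
g^{t+1}=\nabla h(\gamma^t)-\nabla h(\beta^{t+1}),\qquad r^t=\nabla f(\gamma^t)-\nabla f(\beta^t).
\]
The proximal step gives $L(\gamma^t-\beta^{t+1})-\nabla f(\gamma^t)\in\partial G(\beta^{t+1})$. Hence $g^{t+1}\in\partial\Phi(\beta^{t+1})$ and
\[
e_t-e_{t+1}\ge L(\gamma^t-\beta^{t+1})^\top(\beta^t-\beta^{t+1})+D_f(\beta^t,\gamma^t)-D_f(\beta^{t+1},\gamma^t).
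\]
The first term on the right equals $\frac L2\|\gamma^t-\beta^{t+1}\|^2+K_{t+1}-m_t^2K_t$. Therefore
\begin{equation}\label{eq:energy}
e_t+m_t^2K_t-E_{t+1}\ge D_h(\beta^{t+1},\gamma^t)+D_f(\beta^t,\gamma^t)\ge\frac{\|g^{t+1}\|^2+\|r^t\|^2}{2L}\ge\frac{e_{t+1}}{4\kappa}.
\end{equation}
The last step uses $e_{t+1}\le\|g^{t+1}\|\dist(\beta^{t+1},\mathcal B^\star)\le\|g^{t+1}\|\sqrt{2e_{t+1}/\alpha}$.
In particular, $E_t$ is nonincreasing and $e_t\le e_0$.

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\beta^\star$ be the solution nearest to $\beta^0$, at distance $d$.
The standard FISTA estimate~\cite[Lemma~4.1 and proof of Theorem~4.4]{BT} states that
\begin{equation}\label{eq:BT}
\tfrac2L\theta_t^2e_t+\|\beta^{t-1}+\theta_tv^t-\beta^\star\|^2\le d^2\qquad(t\ge1).
\end{equation}
The point $\beta^t$ lies between $\beta^{t-1}$ and $\beta^{t-1}+\theta_tv^t$, so $\|\beta^t-\beta^\star\|\le d$ by induction.
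Thus $\|v^t\|\le2d/\theta_t$ and $E_t\le5Ld^2/(2\theta_t^2)\le20\kappa e_0/t^2$.
With $t_0=\lceil72\kappa\rceil$, this gives $\sum_{t\le t_0}t^6e_t=O(\kappa^6e_0)$.

For $t\ge t_0$, \eqref{eq:W} gives $W_{t+2}^2\le(1+\frac1{8\kappa})W_{t+1}^2$.
Set $V_t=W_{t+1}^2e_t+W_t^2K_t$ and multiply~\eqref{eq:energy} by $W_{t+1}^2$ to obtain
\[
V_{t+1}+\frac{W_{t+1}^2e_{t+1}}{8\kappa}\le V_t\qquad(t\ge t_0).
\]
Summing yields $\sum_{t>t_0}t^6e_t\le512\kappa V_{t_0}\le512\kappa(t_0+1)^6E_{t_0}=O(\kappa^6e_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Consider an epoch with starting gap $\Gamma_0\in(\epsilon,R]$.
By~\eqref{eq:suff}, it ends no later than the first $t$ with $e_t\le\Gamma_0^2/(8\eta^2R)$.
Lemma~\ref{lem:sum} gives $\min_{1\le t\le T}e_t\le7C\kappa^6\Gamma_0/T^7$.
The epoch therefore has length $O((\kappa^6\eta^2R/\Gamma_0)^{1/7})$.
Starting gaps fall by a factor of at least $\eta$, so these bounds sum geometrically.

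(ii) Number the iterates consecutively across epochs.
Restarts only change the coefficients $m_t$, so~\eqref{eq:energy} holds throughout.
Put $\Delta_t=E_t-E_{t+1}$ and $q^t=Lv^t+a(\beta^t)-a^\star$.
The definitions give
\[
q^{t+1}-q^t=-(1-m_t)Lv^t-r^t-g^{t+1}.
\]
Since $(1-m_t)^2\le1-m_t^2$, \eqref{eq:energy} implies $\|q^{t+1}-q^t\|^2\le6L\Delta_t$.
Let $S_t=(\beta^t-\beta^\star)^\top q^t$.
Using $\|\beta^t-\beta^\star\|^2\le2e_t/\alpha$ and Lemma~\ref{lem:gap}, we get $|S_t|\le3\sqrt\kappa E_t$ and
\[
S_{t+1}-S_t=(v^{t+1})^\top q^{t+1}+(\beta^t-\beta^\star)^\top(q^{t+1}-q^t)\ge(K_{t+1}-e_{t+1})-(e_t+3\kappa\Delta_t).
\]
Sum over $t\ge s$ and use $\sum_{t>s}e_t\le4\kappa E_s$, which follows from~\eqref{eq:energy}. This gives
\[
\sum_{t>s}E_t\le(6\sqrt\kappa+12\kappa+1+3\kappa)E_s\le22\kappa E_s .
\]
As $E_t$ is nonincreasing, it halves every $\lceil44\kappa\rceil$ steps. Now apply $E_0\le R$ and~\eqref{eq:suff}.
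\end{proof}

\section{Proof of Theorem~\ref{thm:seventh}}\label{app:seventh}

We choose a small absolute constant $\sigma\le10^{-3}$ as specified in Step~4, and then an integer $K\ge4C\cdot9^6/\sigma^2$, where $C\ge1$ is from Lemma~\ref{lem:sum}.
Let $T$ be a large integer and put $\delta=1/(160KT^4)$.

\paragraph{Step 1: The instance.}
There is one coordinate indexed by $0$, there are $b=T-6$ blocks of four coordinates indexed by $j=7,\dots,T$, and there are $KT$ padding coordinates.
With $v=(1,1,-1,-1)$, set
\[
Q=\diag\big(1-\delta,\ I_4-\tfrac14vv^\top,\ \dots,\ I_4-\tfrac14vv^\top,\ I_{KT}\big).
\]
Let the vector $c$ equal $\delta(-1,5,h_j,4-h_j)$ on block $j$ and $\delta$ on the padding, and choose $c_0$ so that $\one^\top c=1$.
The numbers $h_j\in[1,2]$ are fixed in Step~5.
Each block of $c$ is orthogonal to $v$, and $c_0=1-\delta(8b+KT)$ does not depend on the $h_j$.

Take $X=Q^{1/2}$. Since $\one$ lies in the range of $Q$, we can choose $y$ with $Xy=Qc+\one$.
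Then $L=1$ and $a(\beta)=\one-Q(\beta-c)$. On $\dom G$,
\begin{equation}\label{eq:err}
e(\beta)=\tfrac12(\beta-c)^\top Q(\beta-c)+\tfrac12(\|\beta\|_1-1)^2+2\|\beta_-\|_1 .
\end{equation}
Indeed, the right side differs from $\Phi$ by a constant, and it vanishes exactly on $\{\beta\ge0:Q(\beta-c)=0\}$.
In this set, block $j$ ranges over the segment $c_{(j)}+\delta[1,h_j]v$ and all other coordinates agree with $c$.

Suppose a block $\beta_{(j)}$ has distance $r$ from the line containing its segment.
If its projection on that line lies at distance $\ell>0$ from the segment, then the projection has an entry equal to $-\ell/2$.
Thus $\ell\le2r+2\|(\beta_{(j)})_-\|$.
Summing over all coordinates and using $\|\beta_-\|^2\le2\|\beta_-\|_1$, we find
\[
\dist^2(\beta,\mathcal B^\star)\le9(\beta-c)^\top Q(\beta-c)+8\|\beta_-\|^2\le18e(\beta).
\]
So $\alpha=1/9$ is valid.
By~\eqref{eq:gap1}, $\Gamma(0)\in[\frac12,2]$, and hence $R=16$.
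The claim for PGD follows from~\eqref{eq:energy} and~\eqref{eq:suff}.

\paragraph{Step 2: One proximal step.}
Suppose that $\gamma+a(\gamma)\ge0$.
A point $\beta$ with $\|\beta\|_1=1+\delta s<2$ equals $\prox_G(\gamma+a(\gamma))$ if and only if
\begin{equation}\label{eq:step}
\beta=\big(c+(I-Q)(\gamma-c)-\delta s\one\big)_+ .
\end{equation}
For block $j$, put $w=v^\top\gamma_{(j)}/(4\delta)$ and $u=v^\top\beta_{(j)}/(4\delta)$. Then
\[
\beta_{(j)}=\delta\,(w-1-s,\ 5+w-s,\ h_j-w-s,\ 4-h_j-w-s)_+ .
\]
We say that an entry is \emph{clipped by $\nu$} if it equals $-\nu<0$ inside these parentheses.
If no entry is clipped, then $u=w$. If only the first is clipped, then $u=w+\nu/4$.
The first and third columns of $I_4-\frac14vv^\top$ are $\frac14(3,-1,1,1)$ and $\frac14(1,1,3,-1)$.
Consequently, if the first or the third entry is the only clipped one, then
\begin{equation}\label{eq:kick}
a_i(\beta)=1+\delta s+\delta\nu/4\quad\text{for some coordinate $i$ of the block.}
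\end{equation}
If $\beta_0>0$, then~\eqref{eq:step} also gives
\begin{equation}\label{eq:heavy}
a_0(\beta)=1+\delta s+\delta(\beta_0-\gamma_0).
\end{equation}

\paragraph{Step 3: The first restart.}
For $\gamma=0$, equation~\eqref{eq:step} is solved with
\[
s=s_0:=\frac{b-c_0}{3b+KT+2}\in(0,1/K).
\]
Call the resulting point $\beta^0$.
The vector $\beta^0-c$ equals $-\delta(c_0+s_0)$ at coordinate $0$, $\delta(1,-s_0,-s_0,-s_0)$ on each block, and $-\delta s_0$ on the padding.
So $e(\beta^0)\le2T\delta^2$ by~\eqref{eq:err}.
Moreover, $a_0-1\in[\frac34\delta,2\delta]$, while $a_i-1\in[-\delta,\frac12\delta]$ for $i\ne0$.
Coordinate $0$ therefore contributes nothing to the sum in~\eqref{eq:gap1}, and
\[
\Gamma(\beta^0)\le2\delta^2+3\delta^2(9b+KT)\le4KT\delta^2 .
\]
If $\eta\le1/(8KT\delta^2)$, the method restarts at $\beta^0$.

Let $\beta^t$ now denote the iterates of FISTA without restarts from $\beta^0$, and write $\|\beta^t\|_1=1+\delta s_t$.
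Since $e(\beta^t)\le2T\delta^2$, all entries of $\beta^t-c$ and $\gamma^t-c$ are $O(\sqrt T\delta)$, and $\|\beta^t\|_1<2$.
Step~2 thus applies at every iteration.
Each padding coordinate equals $\delta(1-s_t)_+$, so~\eqref{eq:err} and Lemma~\ref{lem:sum} give
\[
\tfrac12KT\delta^2\min\{1,s_t^2\}\le e(\beta^t)\le2C\cdot9^6\,T\delta^2t^{-6}.
\]
By the choice of $K$, for every choice of the $h_j$,
\begin{equation}\label{eq:s}
|s_0|\le\sigma,\qquad|s_t|\le\sigma t^{-3}\quad(t\ge1).
\end{equation}

\paragraph{Step 4: Iterations $1$ to $6$.}
Within a block, let $u_t$ and $w_t$ correspond to $\beta^t$ and $\gamma^t$.
As long as exactly the first entry is clipped,
\[
u_0=w_0=\frac{1+s_0}4,\qquad u_t=w_{t-1}+\frac{1-w_{t-1}+s_t}4,\qquad w_t=u_t+m_t(u_t-u_{t-1}).
\]
If all $s_t$ were zero, this recursion would give the following rounded values.
\[
\begin{array}{c|ccccccc}
t&0&1&2&3&4&5&6\\\hline
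m_t&0&0&.2818&.4340&.5311&.5988&.6489\\
1-u_t&.7500&.5625&.4219&.2867&.1710&.0822&.0217\\
1-w_t&.7500&.5625&.3823&.2280&.1096&.0290&-.0175
\end{array}
\]
The recursion is affine in $(s_0,\dots,s_6)$ with absolute coefficients.
We take $\sigma$ so small that $|s_t|\le\sigma$ changes each value by less than $5\cdot10^{-4}$.
By induction, at iterations $1,\dots,6$ exactly the first entry of every block is clipped, by at least $0.02$.
Also,
\[
u_6<1,\qquad w_6>1.016,\qquad 0.059<u_6-u_5<0.062 .
\]
At each of these iterations, $s_t$ is the unique solution of the linear equation $\|\beta^t\|_1=1+\delta s_t$, in which the $h_j$ cancel.
Hence $u_5$ and $u_6$ are common to all blocks and do not depend on the $h_j$.

\paragraph{Step 5: Iterations $7$ to $T$.}
Put $\bar u_5=u_5$, $\bar u_6=u_6$, and $\bar u_{t+1}=\bar u_t+m_t(\bar u_t-\bar u_{t-1})$ for $t\ge6$.
We have $W_6>41$ and $W_6/\theta_6^2=\theta_6-1<2.84$. For $t\ge7$, \eqref{eq:W} then yields
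\[
\bar u_t-\bar u_{t-1}=(u_6-u_5)\frac{W_6}{W_t}\ge\frac2{t^3},\qquad
1.016<\bar u_t\le u_6+(u_6-u_5)\frac{W_6}{\theta_6^2}<1.2 .
\]
Now set $h_j:=\bar u_j-j^{-3}$. These numbers increase with $j$ and lie in $(1,1.2)$.

Fix a block $j$. We claim that $w_{t-1}=\bar u_t$ for $7\le t\le j$.
This holds for $t=7$.
If it holds for some $t<j$, then $h_j-\bar u_t\ge h_{t+1}-\bar u_t\ge(t+1)^{-3}>|s_t|$ by~\eqref{eq:s}.
The other three entries are also positive, so nothing is clipped and the claim holds for $t+1$.
At iteration $j$, exactly the third entry is clipped, by $j^{-3}+s_j\ge T^{-3}/2$.

\paragraph{Step 6: No further restart.}
By Steps~4 and~5, \eqref{eq:kick} holds with $\nu\ge T^{-3}/2$ at every iteration $1\le t\le T$.
From~\eqref{eq:err} we have $|\beta^t_0-c_0|\le3\sqrt T\delta$ for all $t$.
Thus $\beta_0^t\ge\frac12$ and $|\beta_0^t-\gamma_0^{t-1}|\le12\sqrt T\delta$.
Combining~\eqref{eq:gap1}, \eqref{eq:kick}, and~\eqref{eq:heavy} gives
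\[
\Gamma(\beta^t)\ge\frac12\Big(\frac{\delta}{8T^3}-12\sqrt T\delta^2\Big)\ge5KT\delta^2>\Gamma(\beta^0).
\]
So no restart occurs, and $\beta^1,\dots,\beta^T$ are iterates of the restarted method.
Their dual errors $\Phi^\star-\Psi(\zeta(\beta^t))=\Gamma(\beta^t)-e(\beta^t)$ exceed $T\delta^2$.

Since $\Psi$ is $1$-strongly concave, the dual error at any $\beta$ is at least $\frac12(\beta-c)^\top Q(\beta-c)$.
This is at least $\frac14$ at the origin and at least $b\delta^2/4>T\delta^2/8$ at $\beta^0$.
Finally, let $T$ be the largest integer for which $T\delta^2/8=T^{-7}/(8\cdot160^2K^2)$ is at least $\epsilon$.
Then $T$ and $p$ are $\Theta(\epsilon^{-1/7})$, and the upper limit on $\eta$ in Step~3 is $\Theta(1/\epsilon)$.\qed

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

Define $P_0=1$, $P_1(\rho)=\rho$, and $P_{t+1}(\rho)=\rho\,[(1+m_t)P_t(\rho)-m_tP_{t-1}(\rho)]$. The polynomial $P_t$ has degree $t$.

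\begin{lemma}\label{lem:poly}
We have $|P_t(\rho)|\le\rho^{t/2}$ on $(0,1)$.
Let $0<\rho_0<\rho_1<1$. For every sufficiently large prime $T$, there are distinct $\rho_+,\rho_-\in[\rho_0,\rho_1]$ such that $P_t(\rho_+)\ne P_t(\rho_-)$ for $1\le t<T$ and
\[
P_T(\rho_+)=P_T(\rho_-)=:\mu,\qquad|\mu|\ge\tfrac12T^{-3}\rho_0^{(T+1)/2}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\cos^2\varphi$ with $\varphi\in(0,\pi/2)$.
Put $Y_t=P_t(\rho)/\cos^t\varphi$ and $Z_t=\mathrm e^{\mathrm i\varphi}Y_t-Y_{t-1}$.
Then $\operatorname{Im}Z_t=Y_t\sin\varphi$, and the recurrence becomes
\[
Z_2=\mathrm i\,\mathrm e^{\mathrm i\varphi}\sin\varphi\cos\varphi,\qquad
Z_{t+1}=\mathrm e^{\mathrm i\varphi}\,(m_t\operatorname{Re}Z_t+\mathrm i\operatorname{Im}Z_t).
\]
By~\eqref{eq:W}, $t^{-3}|Z_2|\le|Z_t|\le|Z_2|$ for $t\ge2$.
The upper bound gives $|Y_t|\le1$, which is the first claim.

For $t\ge2$, the ratio $\mathrm e^{-\mathrm i\varphi}Z_{t+1}/Z_t$ lies within $1-m_t<1$ of $1$.
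Its principal argument is therefore continuous in $\varphi$ and is $O(1/t)$.
So $Z_T$ has a continuous argument equal to $T\varphi+O(\log T)$, uniformly in $\varphi$.
For large $T$, it follows that $P_T$ has two zeros in $[\rho_0,\rho_1]$, with a point $\bar\rho$ between them at which $Z_T$ is purely imaginary.
There $|P_T(\bar\rho)|\ge T^{-3}\rho_0^{(T+1)/2}$.
Every level strictly between $\frac12P_T(\bar\rho)$ and $P_T(\bar\rho)$ is attained on both sides of $\bar\rho$.
This gives infinitely many pairs $(\rho_+,\rho_-)$ that satisfy the displayed conditions.

The top homogeneous part of $\hat P_t(x,x'):=(P_t(x)-P_t(x'))/(x-x')$ is a nonzero multiple of $\prod(x-\omega x')$, where the product runs over the $t$-th roots of unity $\omega\ne1$.
Since $T$ is prime, $\hat P_t$ and $\hat P_T$ have no common factor for $1\le t<T$.
By B\'ezout's theorem they have finitely many common zeros, so only finitely many pairs must be discarded.
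\end{proof}

\paragraph{Parameters.}
Let $\rho_1=1-1/\kappa$. Since $\exp(-1/(\kappa-1))<\rho_1$, we can choose $\rho_0$ strictly between these two numbers.
Apply Lemma~\ref{lem:poly} with $T$ so large that
\begin{equation}\label{eq:mu}
\exp\Big(-\frac T{2(\kappa-1)}\Big)<|\mu|\le\frac1{4\eta}.
\end{equation}
Put $\vartheta=\frac1{10}\min_{1\le t<T}|P_t(\rho_+)-P_t(\rho_-)|>0$.
The parameter $\delta>0$ below is chosen last, and constants in $O(\cdot)$ do not depend on it.

\paragraph{The instance.}
Let $M=3$ and $\lambda=2\lambda_2=1/\kappa$.
At the node $z_3=1$, we have $G(\beta)=\frac\lambda2[(|\beta_1|+|\beta_2|)^2+\beta_3^2]$ on $\{|\beta_1|+|\beta_2|\le3,\ |\beta_3|\le3\}$.
Use the orthonormal basis $q_0=(1,1,0)/\sqrt2$, $q_1=(1,-1,0)/\sqrt2$, $q_2=(0,0,1)$, and put
\[
\Lambda=\lambda(2q_0q_0^\top+q_2q_2^\top),\qquad B=I+\Lambda .
\]
Then $G(\beta)\ge\frac12\beta^\top\Lambda\beta$, with equality near $(1,1,0)$.
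Let $S$ be the symmetric matrix with $Sq_0=0$ and $S(q_1\pm q_2)=\rho_\pm(q_1\pm q_2)$, and set $Q=I-B^{1/2}SB^{1/2}$.
Since $(1+\lambda)\rho_1<1$, we have $0\prec Q\preceq I$. Also $Q+\Lambda=B^{1/2}(I-S)B^{1/2}\succeq I/\kappa$.

The matrix $A=B^{-1}(I-Q)$ satisfies $Aq_0=0$ and $Ap_\pm=\rho_\pm p_\pm$, where $p_\pm=B^{-1/2}(q_1\pm q_2)/\sqrt2$. Define
\[
d=\frac{(1+\vartheta)p_+}{1-\rho_+}-\frac{p_-}{1-\rho_-},\qquad\beta^\star=(1,1,0)-\delta d',
\]
where $d'\in\operatorname{span}\{p_+,p_-\}$ solves $Ad'=d$.
Take $X=Q^{1/2}$ and $y=X^{-1}(Q+\Lambda)\beta^\star$.
For small $\delta$, we have $\Phi(\beta)-\Phi(\beta^\star)\ge\|\beta-\beta^\star\|^2/(2\kappa)$ everywhere, as required.

\paragraph{The iterates.}
The proximal step from $\gamma$ returns $\beta^\star+A(\gamma-\beta^\star)$ whenever this point is near $(1,1,0)$, because it then satisfies the optimality condition.
The first step from the origin therefore returns $\beta^\star+\delta d$.
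For small $\delta$ it triggers a restart, since $\Gamma(0)\ge\|\beta^\star\|^2/(2\kappa)$ and the new gap is $O(\delta)$ by~\eqref{eq:local} below.

For $\beta=\beta^\star+x$ with $x=O(\delta)$, we have $a=\Lambda\beta^\star-Qx$. With $\bar a=\max\{a_1,a_2\}$, \eqref{eq:gap} reads
\begin{align}
\Gamma(\beta)&=\sum_{j=1}^2\beta_j(\bar a-a_j)+\frac{(\lambda\beta_1+\lambda\beta_2-\bar a)^2+(\lambda\beta_3-a_3)^2}{2\lambda}\notag\\
&=(1+O(\delta))\,|a_1-a_2|+O(\|x\|^2).\label{eq:local}
\end{align}
Moreover, $a_1-a_2=-\sqrt2\,q_1^\top(I-A)x$ and $q_1^\top p_\pm=1/\sqrt2$.

Consider an epoch that starts at $\beta^\star+\tau d$ with $0<|\tau|\le\delta$.
Its iterates are $\beta^t=\beta^\star+\tau P_t(A)d$, and at $\beta^t$ the quantity $|a_1-a_2|$ equals
\[
\ell_t:=|\tau|\,\big|(1+\vartheta)P_t(\rho_+)-P_t(\rho_-)\big| .
\]
Thus $\ell_0=\vartheta|\tau|$, $\ell_t\ge9\ell_0$ for $1\le t<T$, and $\ell_T=|\mu|\ell_0$.
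If $\delta$ is small, \eqref{eq:local} gives $\ell_t/2\le\Gamma(\beta^t)\le2\ell_t$ for $0\le t\le T$, uniformly in $\tau$.
By~\eqref{eq:mu}, the epoch ends exactly at $t=T$, at the point $\beta^\star+\mu\tau d$.

By induction, every gap in the first $1+iT$ iterations is at least $\frac12\vartheta\delta|\mu|^i$.
Hence
\[
N(\epsilon)\ge\frac{T\log(1/\epsilon)}{\log(1/|\mu|)}-O(1)\qquad\text{as }\epsilon\to0,
\]
and the strict inequality in~\eqref{eq:mu} gives the lower bound.
The PGD iterates are $\beta^\star+\delta A^{t-1}d$, with gap $O(\rho_1^t)$.
Since $\rho_1<\exp(-1/\kappa)$, the claim for PGD follows.\qed

\section{Proof of Theorem~\ref{thm:ac}}\label{app:ac}

We prescribe a trajectory and then build a loss that produces it.
For any loss with $L\le\frac32$ and any $s_1\le\frac16$, the basic policy selects $s_2=(1-\rho)s_1$ and $s_t=ts_2/3$ for $t\ge3$.
The steps are thus known in advance.

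\paragraph{Step 1: Reduction to two coordinates.}
Let $\beta^\star=(\frac12,\frac12,0)$, $q_1=(1,-1,0)/\sqrt2$, and $q_2=(-1,-1,2)/\sqrt6$.
Write $u=q_1^\top(\beta-\beta^\star)$ and $w=q_2^\top(\beta-\beta^\star)$.
Near $\beta^\star$, the simplex $\{\beta\ge0:\one^\top\beta=1\}$ is described by $w\ge0$.
The loss will be
\[
F(\beta)=\tfrac12\|\beta-\beta^\star-2\cdot\one\|^2+\psi(u,w),\qquad\nabla\psi(0)=0,\quad\|\nabla^2\psi\|\le\tfrac12 .
\]
Since $a(\beta^\star)=2\cdot\one\in\partial G(\beta^\star)$, the unique solution is $\beta^\star$.

Let $\beta$ be a point of the simplex near $\beta^\star$ at which $\partial_w\psi=0$, and put $g=u+\partial_u\psi$.
Then $a(\beta)=2\cdot\one-gq_1-wq_2$, and~\eqref{eq:gap1} gives
\begin{equation}\label{eq:acgap}
\Gamma(\beta)\ge|g|/2,\qquad\text{and}\qquad\Gamma(\beta)=w^2\ \text{ if }g=0 .
\end{equation}
Let $\gamma$ be a point of the simplex with coordinates $(u',w')$.
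Then $\xi=\prox_{sG}(\gamma+sa(\beta))$ is the point of the simplex with coordinates
\begin{equation}\label{eq:acstep}
\big(u'-sg,\ (w'-sw)_+\big),
\end{equation}
provided these coordinates are small.
Indeed, for this point, $a(\beta)-(\xi-\gamma)/s=2\cdot\one-\nu q_2$ with $0\le\nu\le w$, and $\nu>0$ only if $\xi_3=0$.
That vector belongs to $\partial G(\xi)$.

\paragraph{Step 2: The $w$-coordinate.}
By~\eqref{eq:ac} and~\eqref{eq:acstep}, an epoch that starts at $w=d$ has $w$-coordinates $d\omega_t$, where $\omega_0=\gamma_0=1$ and
\[
\xi_t=(\gamma_{t-1}-s_t\omega_{t-1})_+,\qquad\gamma_t=(1-\rho_t)\gamma_{t-1}+\rho_t\xi_t,\qquad\omega_t=\frac{\xi_t+\tau_t\omega_{t-1}}{1+\tau_t}.
\]
For $t\ge1$ we have $6\omega_1/((t+1)(t+2))\le\omega_t<1$, with $\omega_1=1-s_1$.
Call step $t$ clipped if $\xi_t=0$.
An unclipped step $t\ge2$ lowers $\gamma_t$ by $\rho s_t\omega_{t-1}=\Omega(1/t)$.
Since $\gamma_t\ge0$, infinitely many steps are clipped.
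If a step $t\ge2/\rho$ is clipped, then $\gamma_t\le(1-\rho)\frac{t+2}ts_t\omega_t\le s_{t+1}\omega_t$, so the next step is clipped too.
Hence $(t+1)(t+2)\omega_t$ is eventually a positive constant.

For a fixed pattern of clipped steps, $\omega_t$ and $\gamma_t$ are polynomials in $s_1$ with $\deg\gamma_t\le\deg\omega_t$.
An unclipped step raises $\deg\omega_t$ by one, and a clipped step multiplies $\omega_t$ by $t/(t+2)$.
So $\omega_t-\omega_{t'}$ is a nonzero polynomial for $t\ne t'$.
After excluding countably many $s_1$, the numbers $\omega_t$ are distinct.
There is then $c>0$ such that, for all large $T$, the numbers $\omega_0,\dots,\omega_T$ are at least $3cT^{-3}$ apart and $\omega_T\asymp T^{-2}$ is the smallest.

\paragraph{Step 3: The $u$-coordinate.}
Suppose that an epoch starts at $u=U$, with $g=0$ at $\beta^0$ and $g=\phi$ at the later iterates.
The $u$-coordinate of $\xi^t$ is then $U-\phi B_t$, where $B_1=0$ and $B_t=s_t+\rho\sum_{j=2}^{t-1}s_j$ for $t\ge2$.
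The sequence $B_t$ is nondecreasing, has order $t^2$, and is at most $t^2$.
The $u$-coordinate of $\beta^t$ is $U-\phi A_t$, where $A_0=A_1=0$ and $A_t=(B_t+\tau_tA_{t-1})/(1+\tau_t)$.
Thus $A_t$ is nondecreasing, tends to infinity, and is at most $t^2$.

\paragraph{Step 4: The trajectory.}
For a small $d_0>0$ and $i\ge0$, define
\[
T_i=\lceil d_i^{-1/6}\rceil,\qquad d_{i+1}=\omega_{T_i}d_i\asymp d_i^{4/3},\qquad U_i=d_i^{8/5},\qquad\phi_i=\frac{U_i-U_{i+1}}{A_{T_i}} .
\]
If $d_0$ is small enough, then for all $i$,
\begin{equation}\label{eq:acpar}
d_{i+1}^2\le d_i^2/\eta,\qquad 2d_i^2<\frac{U_i}{2T_i^2}\le\phi_i\le U_i ,
\end{equation}
where the strict inequality uses $\frac85+\frac13<2$.
For $0\le t<T_i$, prescribe
\[
x_{i,t}=(u_{i,t},w_{i,t})=(U_i-\phi_iA_t,\ d_i\omega_t),\qquad g_{i,0}=0,\qquad g_{i,t}=\phi_i\ \ (t\ge1).
\]
Both $u_{i,t}$ and $g_{i,t}$ lie in $[0,U_i]$.

\paragraph{Step 5: The loss.}
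Put $r_i=cd_iT_i^{-3}\asymp d_i^{3/2}$. This sequence decreases.
The $w$-coordinates within epoch $i$ are at least $3r_i$ apart, and they exceed $d_{i+1}$ by at least $3r_i$.
So the discs of radius $r_i$ about the points $x_{i,t}$ are pairwise disjoint and avoid the origin.
Fix a smooth function $\chi$ that is supported in the unit disc and equals $1$ near $0$. For $x=(u,w)$, set
\[
\psi(x)=\sum_{i\ge0}\ \sum_{0\le t<T_i}(g_{i,t}-u_{i,t})(u-u_{i,t})\,\chi\Big(\frac{x-x_{i,t}}{r_i}\Big).
\]
Each term has $C^2$ norm $O(U_i/r_i)=O(d_i^{1/10})$, and the supports are disjoint.
The series therefore converges in $C^2$.
We have $\nabla\psi(0)=0$, and $\|\nabla^2\psi\|\le\frac12$ if $d_0$ is small.
At $x_{i,t}$ we have $\partial_w\psi=0$ and $u+\partial_u\psi=g_{i,t}$.

\paragraph{Step 6: The run.}
Start at the point of the simplex with coordinates $x_{0,0}$.
In epoch $i$, the coordinates in~\eqref{eq:acstep} are $O(U_iT_i^2+d_i)=O(d_i)$, so Step~1 applies throughout.
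By Steps~2 and~3, an epoch that starts at $x_{i,0}$ visits the points $x_{i,t}$ and reaches $x_{i+1,0}$ at step $T_i$, unless it is interrupted.
By~\eqref{eq:acgap} and~\eqref{eq:acpar}, its gap is $d_i^2$ at the start, exceeds $d_i^2$ for $1\le t<T_i$, and equals $d_{i+1}^2\le d_i^2/\eta$ at step $T_i$.
The restart therefore occurs exactly at step $T_i$.

Given $\epsilon<d_0^2$, choose $i$ with $d_{i+1}^2\le\epsilon<d_i^2$.
Then $N(\epsilon)\ge T_i\ge d_i^{-1/6}$.
Since $d_i=O(\epsilon^{3/8})$, this gives $N(\epsilon)=\Omega(\epsilon^{-1/16})$.\qed

\end{document}
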